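# Stationary Environments Are the Worst Case: Optimal Dynamic Regret in Proper Online Learning with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax universal dynamic regret of every proper full-information game with bounded losses, up to factors logarithmic in the horizon and in a covering number. The decision set is a metric space, and no convexity, curvature or smoothness is assumed. For a path budget $C$ of at least three diameters, the regret over $n$ rounds is $n\Phi(C/n)$, where $\Phi$ is the value of a one-round problem with a mutual information constraint. One learner attains this for all $C$ at once, and the matching lower bound holds for *i.i.d.* losses.

As a consequence, every Lipschitz game with polylogarithmic static regret has dynamic regret $\tilde O(n^{1/3}C^{2/3}\vee1)$, the rate that Baby and Wang proved for strongly convex and exp-concave losses. We also find a phase transition for non-Lipschitz scoring rules, and show that the usual block construction for lower bounds can be polynomially loose.

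## 1 Introduction

In each of $n$ rounds, a learner picks a decision from a set $\mathcal D$ and an adversary reveals a loss from a class $\mathcal F$. Universal dynamic regret [3] compares the learner with every path $u_{1:n}$ in $\mathcal D$, and bounds the difference in terms of the total variation $C$ of the path. For convex Lipschitz losses the optimal rate is $\sqrt{n(1+C)}$ [4].

Baby and Wang [1] discovered that curvature improves this to $\tilde O(n^{1/3}C^{2/3}\vee1)$. In [2] they obtained that rate with proper learners, for strongly convex losses on convex sets and for exp-concave losses on boxes. General convex sets have since been handled for exp-concave losses as well [5–8].

These results leave the source of the fast rate unclear. Exp-concavity is not sufficient: the portfolio loss has dynamic regret of order $\sqrt{nC}$ [9]. Strong adaptivity is not sufficient either: decisions with constant regret on every interval can have dynamic regret $\Omega(n^{2/5}C^{3/5})$ [7]. We ask the general question:

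> Given an arbitrary decision set and an arbitrary class of losses, what is the optimal dynamic regret?

Our contributions are as follows.

- **A formula for every game** (Theorem 1). Up to logarithmic factors, the minimax dynamic regret is $n\Phi(C/n)$ for an explicit one-round quantity $\Phi$. A proper learner attains it without knowing $C$.
- **Stationary losses are the worst case** (Theorem 1). An adaptive, non-stationary adversary gains only logarithmic factors over the best i.i.d. one.
- **Fast static rates imply fast dynamic rates** (Theorem 9). For Lipschitz losses, static regret $n^\gamma$ gives dynamic regret $\tilde O(n^\gamma+n^{1/(3-2\gamma)}C^{(2-2\gamma)/(3-2\gamma)})$. The exponents are optimal.
- **Two new phenomena** (Section 5). In a family of scoring rules, the Baby–Wang rate holds exactly when the Hölder exponent is at least $1/3$. In another game, concatenating hard static problems certifies only $O(\sqrt n)$, while the true regret is $\Omega(n^{2/3})$.

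**Notes on scope.** Our bounds differ by $\log(nN)\log^2 n$, where $N$ is a covering number. In $\mathbb R^d$ this includes a factor $d$, so [8] remains sharper in the dimension for Lipschitz exp-concave losses. Given its tuning constants, our learner solves convex programs of polynomial size when the game is a finite loss matrix. We make no efficiency claim for continuous domains. The upper bounds cover all budgets, while the two-sided statement needs a budget of at least three diameters.

## 2 Related Work

**Dynamic regret with curved losses.** After the KKT analyses of [1, 2], proper algorithms for general convex sets were obtained through mixability [5], unbiased random comparators [6], and interval regret on an enlarged domain [7]. Li et al. [8] found the sharp factor $d^{1/3}$ for Euclidean path length. These arguments use the linear structure of $\mathbb R^d$ and quadratic surrogates, neither of which is available here.

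**Minimax values and fast rates.** Minimax duality expresses regret as a supremum over all dependent loss processes [10]. Sequential complexities estimate this supremum for particular losses [11]. We reduce it to a single round. The relation between stochastic and adversarial conditions for fast static rates is studied in [12].

**Information-theoretic methods.** Bounding regret by the information gained about the comparator goes back to Russo and Van Roy [13], and Min and Russo [14] treat non-stationary bandits this way. Our cost functional is a form of chained mutual information [15]. Our learner combines fixed share [18] with the joint optimization of action and update from [16, 17]. The main new ingredient is the converse, Lemma 6, which uses the splitting argument of Aumann and Maschler [19]. We know of no earlier matching lower bound for general loss classes.

## 3 A one-round formula for dynamic regret

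Let $(\mathcal D,\rho)$ be a metric space of diameter at most $D>0$, and let $\mathcal F$ be a class of functions $\mathcal D\to[0,1]$. Fix $n\ge2$. In round $t$:

- The learner picks a distribution $p_t$ on $\mathcal D$.
- The adversary reveals $f_t\in\mathcal F$.
- The learner pays $f_t(p_t):=\mathbb E_{x\sim p_t}f_t(x)$.

In a convex game the learner can play the mean of $p_t$ instead. Write

$$\mathrm{Reg}(u)=\sum_{t=1}^n\big(f_t(p_t)-f_t(u_t)\big),\qquad \mathrm{TV}(u)=\sum_{t=2}^n\rho(u_t,u_{t-1}).$$

**Assumption A1.** For every finitely supported law $P$ on $\mathcal F$, the risk $\mathbb E_{f\sim P}f(x)$ has a minimizer $x_P$.

**Assumption A2.** There is a set $\mathcal N\subseteq\mathcal D$ of $N$ points such that each $u\in\mathcal D$ has some $u'\in\mathcal N$ with $\rho(u,u')\le D/n$ and $f(u')\le f(u)+1/n$ for all $f\in\mathcal F$.

Both hold for finite $\mathcal D$, and for uniformly Hölder losses on a compact space. They also hold for continuous convex losses on a convex body in $\mathbb R^d$, in any norm, with $N\le(1+2nd)^d$. Indeed, in John position a Euclidean $1/n$-net meets every set $(1-\frac1n)u+\frac1n\mathcal D$, and any point of that set serves as $u'$.

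Let $R_n(C)$ be the minimax value of $\sup_{\mathrm{TV}(u)\le C}\mathrm{Reg}(u)$. Its stationary counterpart is

$$R_n^{\rm iid}(C)=\sup_P\ \mathbb E\sup_{\mathrm{TV}(u)\le C}\sum_{t=1}^n\big(f_t(x_P)-f_t(u_t)\big),$$

where $P$ is finitely supported and the $f_t$ are i.i.d. from $P$. No learner beats $x_P$ in expectation, so $R_n^{\rm iid}(C)\le R_n(C)$.

Throughout, $\delta_j=2^{-j}D$, $J=\lceil\log_2n\rceil$ and $\Lambda=\ln(enN^2)$. The letter $c$ denotes absolute constants, and $\tilde O$ hides powers of $\log(nN)$.

**Definition.** A *chain* consists of finitely valued random variables $f\in\mathcal F$ and $U,V_0,V_1,\ldots\in\mathcal D$ such that $V_0$ is constant, $\rho(V_j,U)\le\delta_j$ for all $j$, and $V_j=U$ for all large $j$. With $I$ denoting mutual information, set

$$\mathrm{gain}=\min_{x\in\mathcal D}\mathbb Ef(x)-\mathbb Ef(U),\qquad \mathrm{cost}=\sum_{j\ge1}\delta_j\,I(V_{j-1},V_j\,;f),$$

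$$\Phi(v)=\sup\{\mathrm{gain}:\ \mathrm{cost}\le v\}.$$

The gain is the advantage of a decision that is correlated with the loss. The cost prices that correlation at each spatial scale.

If $U$ stays within $h\le D$ of a point $a$, we may take $V_j=a$ while $\delta_j\ge h$, and $V_j=U$ afterwards. This gives

$$\mathrm{cost}\le2h\,I(U;f).\tag{1}$$

For example, take the squared loss $(x-y)^2$ with $U=\frac12\pm h$ and $y\sim\mathrm{Bernoulli}(U)$. The gain is $h^2$ and the cost is $O(h^3)$, so $\Phi(v)=\Omega(v^{2/3})$.

**Theorem 1.** *Assume A1 and A2.*

*(a) There is a learner such that, for every loss sequence and every path $u$,*

$$\mathrm{Reg}(u)\le16\,n\,\Phi\!\left(\frac{\Lambda J\,(D+\mathrm{TV}(u))}{n}\right)+7.$$

*(b) For every $C\ge3D$,*

$$\frac{n\,\Phi(C/n)}{cJ}\ \le\ R_n^{\rm iid}(C)\ \le\ R_n(C)\ \le\ c\Lambda J\,n\,\Phi(C/n)+7.$$

*In particular, $R_n(C)\le c\Lambda J^2R_n^{\rm iid}(C)+7$.*

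**Remark 2 (adaptivity).** By (b) and Lemma 4 below, the learner in (a) has regret at most $c\Lambda J^2R_n(\mathrm{TV}(u)+3D)+7$. Thus ignorance of the budget costs only logarithmic factors in every game.

**Remark 3 (side information).** Suppose the adversary announces a context $z$ before each round and then picks $f_t$ from a class $\mathcal F_z\subseteq\mathcal F$. The theorem holds with $\Phi=\sup_z\Phi_z$. The learner solves each round's program for the announced class, and the lower bound repeats one context.

### 3.1 Key insight behind the proof of Theorem 1

A comparator beats the Bayes decision only by being correlated with the current loss. At resolution $\delta$, a path of length $C$ changes at most $C/\delta$ times, so it carries about $C/\delta$ units of information. This explains the constraint $\mathrm{cost}\le C/n$.

The converse asks for a slowly moving path with a prescribed correlation to i.i.d. losses. Consider two points and a small correlation $\theta$. A comparator that merely reacts to each new loss switches at rate $\theta$, although the information per round is only $\theta^2$.

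We instead let the comparator's conditional law, given the past losses, evolve as a martingale. A martingale step requires no movement: it only reveals more about where the comparator already is. Movement is needed when the martingale hits a barrier, and this transports only about $\theta^2$ of mass per round. There is a parallel with the $\lambda$-length lemma of [2], in which the offline optimum can turn only after enough gradient has accumulated.

The construction must work at all scales together. It must also be exact, because the gain can be a small difference between two large terms.

### 3.2 Road map for the proof of Theorem 1

The proof has four steps, with details in Appendix B. The first uses properness to turn the constraint on cost into a price. Put $\Gamma(\lambda)=\sup(\mathrm{gain}-\lambda\,\mathrm{cost})$, where the supremum is over chains.

**Lemma 4 (dilution).** *For $v>0$, every chain has $\mathrm{gain}\le\Phi(v)\max\{1,\mathrm{cost}/v\}$. Hence $\Phi(Kv)\le K\Phi(v)$ for $K\ge1$, and $\Gamma(\Phi(v)/v)\le\Phi(v)$.*

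The second step gives a learner for each price. Aggregating $J+1$ such learners proves (a).

**Lemma 5 (priced regret).** *For each $\lambda\ge0$ there is a learner such that, for all $u$,*

$$\mathrm{Reg}(u)\le n\Gamma(\lambda)+6\lambda\Lambda J\,(D+\mathrm{TV}(u))+5.$$

The third step is the converse described above.

**Lemma 6 (slow simulation).** *For every chain there are jointly distributed sequences $f_{1:n}$ and $u_{1:n}$ such that the $f_t$ are i.i.d., each pair $(f_t,u_t)$ has the law of $(f,U)$, and*

$$\mathbb E\,\mathrm{TV}(u)\le960\,Jn\cdot\mathrm{cost}+2D.$$

The last step passes from an expected budget to a hard one.

**Lemma 7 (hard budget).** *Let $C\ge3D$, let the $f_t$ be i.i.d. from a finitely supported $P$, and let $u$ be any random path jointly distributed with them. Then*

$$\mathbb E\sum_t\big(f_t(x_P)-f_t(u_t)\big)\le\Big(4+\frac{12\,\mathbb E\,\mathrm{TV}(u)}{C}\Big)R_n^{\rm iid}(C).$$

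**Remark 8 (improper learning).** Suppose that in a finite game the learner has a larger action set than the comparator. Lemmas 5 and 6 remain valid with the minimum in the gain taken over the larger set. For regret penalized by path length, the effect of improperness is therefore captured by the range of this one minimum, up to logarithmic factors in the price.

## 4 Performance guarantees for Lipschitz losses

Define

$$s(m)=1+\sup_{P,\ u\in\mathcal D,\ t\le m}\mathbb E\Big(\sum_{i=1}^t\big(f_i(x_P)-f_i(u)\big)\Big)_+,$$

where the $f_i$ are i.i.d. from $P$. The expectation is a static regret against the two points $x_P$ and $u$. Hence $s(m)\le1+\max_{t\le m}R_t(0)$.

**Theorem 9.** *Let $\mathcal D$ be compact and every loss $L$-Lipschitz. Let $N$ be the size of a $1/(Ln^2)$-net. For every $C\ge0$,*

$$R_n(C)\le c\Lambda J^2\min_{1\le m\le n}\Big\{\frac nm\,s(m)+LC\sqrt m\Big\}.$$

Restarting a static learner every $m$ rounds gives a drift term $LCm$. The theorem replaces it by $LC\sqrt m$ in every Lipschitz game.

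**Corollary 10.** *Fix $L$ and $\gamma\in[0,\frac12)$. If $s(m)=\tilde O(m^\gamma)$, then*

$$R_n(C)=\tilde O\big(n^\gamma+n^{1/(3-2\gamma)}C^{(2-2\gamma)/(3-2\gamma)}\big).$$

*For each $\gamma$, some such game attains this rate for all $3D\le C\le n$.*

The case $\gamma=0$ contains the rates in $n$ and $C$ of [1, 2, 5–7]. A sufficient condition is the Bernstein inequality $\operatorname{Var}Z\le B\,|\mathbb EZ|$ for all $Z=f(x_P)-f(u)$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$, it gives $s(m)\le1+B/4$. Here are two examples.

- **Strong convexity in any norm.** If the losses are $H$-strongly convex and $L$-Lipschitz in the norm defining TV, then $B=2L^2/H$.
- **Non-convex regression.** Let $f(\theta)=(h_\theta(z)-y)^2$ with $h_\theta(z),y\in[0,1]$. Suppose $h_\theta(z)$ is uniformly Lipschitz in $\theta$ on a connected compact set, and $z$ is seen before predicting. For fixed $z$ the available predictions form an interval, so $B=4$. By Remark 3, the rate $\tilde O(n^{1/3}C^{2/3}\vee1)$ holds. This covers ReLU networks with bounded inputs and weights, with path length measured in weight space.

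## 5 Beyond Lipschitz losses and block constructions

For $\beta\in(0,1]$, consider the power scoring rule on $\mathcal D=[0,1]$:

$$f_y(u)=\frac{u^{1+\beta}}{1+\beta}-\frac{y\,u^\beta}{\beta},\qquad y\in\{0,1\},$$

rescaled affinely into $[0,1]$. These losses are strongly convex and $\beta$-Hölder. At $\beta=1$ they are equivalent to the squared loss, and as $\beta\to0$ they develop a logarithmic singularity.

**Theorem 11.** *For fixed $\beta$ and $3\le C\le n$,*

$$R_n(C)=\tilde\Theta\Big(n\,(C/n)^{\min\{2/3,\ (1+\beta)/2\}}\Big).$$

The rate $n^{1/3}C^{2/3}$ thus survives unbounded gradients exactly when $\beta\ge1/3$. Below that threshold it moves toward the $\sqrt{nC}$ rate of [9]. By Theorem 1, the upper bound needs only a concentration inequality for coin flips.

The standard way to prove a lower bound on dynamic regret is to concatenate static games. Let $S(m,\delta)$ be the largest minimax $m$-round static regret against a set of diameter at most $\delta$. Blocks of length $m$ then certify about $(n/m)S(m,Cm/n)$. One might hope to replace $\Phi$ by this simpler quantity, but that is impossible.

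**Proposition 12.** *For each $n$ there is a game with eight decisions and four $1$-Lipschitz losses such that, at $C=3D$,*

$$R_n(C)=\Omega(n^{2/3}),\qquad\text{while}\qquad\max_{m\le n}\frac nm\,S(m,Cm/n)=O(\sqrt n).$$

## 6 Conclusion and future work

A one-round problem determines the optimal dynamic regret of every bounded proper game, and a stationary environment attains it up to logarithmic factors. For Lipschitz losses, the Baby–Wang rate follows from fast static regret alone. It remains open to attain the bound in polynomial time on continuous convex domains, to extend the two-sided statement to budgets below $3D$, and to find an analogue under partial feedback.

## References

1. D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
2. D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
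3. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
4. L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
5. Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML, 2025.
6. Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
7. Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423.
8. Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.
9. Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643.
10. J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
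11. A. Rakhlin and K. Sridharan. Online non-parametric regression. COLT, 2014.
12. T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. JMLR, 2015.
13. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
14. S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. ICML, 2023.
15. A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
16. T. Lattimore and A. György. Mirror descent and the information ratio. COLT, 2021.
17. Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.
18. M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.
19. R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
20. F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. AMS, 1956.

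## Appendix A. Preliminaries

We use the following standard facts.

**(P1) Donsker–Varadhan.** For finitely valued $(X,f)$ and $\eta>0$,

$$\eta\,\mathbb E\varphi(X,f)\le I(X;f)+\max_x\ln\mathbb Ee^{\eta\varphi(x,f)}.$$

If each $\varphi(x,f)$ is centered and lies in an interval of length $2b$, Hoeffding's lemma then gives $\mathbb E\varphi(X,f)\le b\sqrt{2I(X;f)}$.

**(P2) Kantorovich duality.** For a finitely supported signed measure $h$ of total mass zero, let $\|h\|$ be the supremum of $\int\varphi\,dh$ over $1$-Lipschitz $\varphi$. The least expected distance over couplings of two laws $\mu,\nu$ is $\|\mu-\nu\|$.

**(P3) Kac's identity** [20]. A random walk with i.i.d. integrable steps and $S_0=0$ satisfies $\mathbb E\max_{0\le t\le m}S_t=\sum_{t=1}^m\mathbb E(S_t)_+/t$.

**(P4)** For $x\ge-1$, $(1+x)\ln(1+x)-x\ge\frac13\min\{x^2,|x|\}$.

## Appendix B. Proofs for Section 3

### Proof of Lemma 4

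Suppose $\mathrm{cost}>v$, and put $\theta=v/\mathrm{cost}$. Let $P$ be the law of $f$. Toss an independent coin, and with probability $1-\theta$ replace $U,V_1,V_2,\ldots$ by $x_P$. The gain is multiplied by $\theta$. Mutual information is convex in the channel, so the new cost is at most $\theta\cdot\mathrm{cost}=v$. Thus $\theta\cdot\mathrm{gain}\le\Phi(v)$. The two consequences are immediate. ∎

### Proof of Lemma 5

**Discretization.** Choose a finite $\mathcal F_0\subseteq\mathcal F$ such that each $f$ has a representative $\hat f\in\mathcal F_0$ with $|f-\hat f|\le1/n$ on $\mathcal N$. Our learner plays on $\mathcal N$. Replace each $f_t$ by $\hat f_t$ and each $u_t$ by the point $u_t'$ from A2. The original regret exceeds the new one by at most $3$, and $\mathrm{TV}(u')\le\mathrm{TV}(u)+2D$.

**The learner.** Fix $o\in\mathcal N$. A *route* is a tuple $(v_0,\ldots,v_J,u)$ of points of $\mathcal N$ with $v_0=o$ and $\rho(v_j,u)\le\delta_j$. Its links are $e_j=(v_{j-1},v_j)$.

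For each $1\le j\le J$, the learner keeps a distribution $q_{t,j}$ on $\mathcal N^2$, initially uniform. In round $t$ it chooses a distribution $p$ on $\mathcal N$ and strictly positive distributions $k_j(\cdot\mid f)$ on $\mathcal N^2$, one for each $j$ and each $f\in\mathcal F_0$. It picks them to minimize, within $1/n$,

$$\max_{f\in\mathcal F_0,\ \text{routes}}\Big[f(p)-f(u)-\lambda\sum_{j=1}^J\delta_j\ln\frac{k_j(e_j\mid f)}{q_{t,j}(e_j)}\Big].\tag{2}$$

This objective is convex, and dynamic programming over $j$ evaluates it. The learner plays $p$ and sets

$$q_{t+1,j}=\Big(1-\frac1n\Big)k_j(\cdot\mid\hat f_t)+\frac1{nN^2}.$$

**Value of the program.** Replace the maximum in (2) by a maximum over joint laws $\mu$ of a loss and a route. The objective is linear in $\mu$, which ranges over a compact simplex. By Sion's minimax theorem we may therefore fix $\mu$ first.

The best $p$ gives $\mathbb Ef(p)\le\min_x\mathbb Ef(x)+1/n$ by A2. Letting $k_j$ approach the conditional law of $e_j$ given $f$, the expected logarithm approaches

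$$I(e_j;f)+\mathrm{KL}(\text{law of }e_j\,\|\,q_{t,j})\ \ge\ I(e_j;f).$$

Extend the random route to a chain by setting $V_j=U$ for $j>J$. These extra levels cost at most $2\delta_J\ln N\le\Lambda D/n$. Hence the learner's choice makes (2) at most

$$\Gamma(\lambda)+\frac{\lambda\Lambda D+2}{n}.\tag{3}$$

**Telescoping.** For $j\ge1$, start with $v_{1,j}=u_1'$. Keep $v_{t,j}$ unchanged until its distance from $u_t'$ exceeds $\delta_j$, and then reset it to $u_t'$. It changes at most $\mathrm{TV}(u')/\delta_j$ times. This defines a route in each round, and the link $e_{t,j}$ changes $K_j\le2\mathrm{TV}(u')/\delta_j$ times.

Fix $j$. Let $a_t=k_j(e_{t,j}\mid\hat f_t)$, using the kernel of round $t$, and let $b_t=q_{t,j}(e_{t,j})$. Then $a_t/b_{t+1}\le(1-1/n)^{-1}$ when the link stays, and $a_t/b_{t+1}\le nN^2$ when it changes. Also $a_n/b_1\le N^2$. Therefore

$$\sum_t\ln\frac{a_t}{b_t}\le\ln N^2+1+K_j\ln(nN^2)\le(1+K_j)\Lambda.$$

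Summing (3) over rounds, the discretized regret is at most

$$n\Gamma(\lambda)+2+\lambda\Lambda\big(2D+2J\,\mathrm{TV}(u')\big)\le n\Gamma(\lambda)+2+6\lambda\Lambda J\,(D+\mathrm{TV}(u)).\tag{4}$$

Adding the discretization error of $3$ proves the lemma. ∎

### Proof of Lemma 6

**Step 1: a multiscale expansion.** Let $P$ be the law of $f$. Let $\pi$ be the law of $W:=V_J$, and $\pi^f$ its conditional law given $f$. Let $\kappa_j^a$ be the law of $W$ given $V_j=a$. Thus $\kappa_0^{V_0}=\pi$, and $\kappa_J^a$ is the point mass at $a$.

A *link* is a triple $e=(j,a,b)$ with $1\le j\le J$ and $p_e:=\Pr(V_{j-1}=a,V_j=b)>0$. Write $j(e)=j$, and put

$$\Delta_e(f)=\Pr(V_{j-1}=a,V_j=b\mid f)-p_e,\qquad h_e=\kappa_j^b-\kappa_{j-1}^a.$$

We need three facts.

(i) $\pi^f-\pi=\sum_e\Delta_e(f)h_e$. The sum of $(p_e+\Delta_e)h_e$ over level $j$ equals $\mathbb E[\kappa_j^{V_j}-\kappa_{j-1}^{V_{j-1}}\mid f]$, and these terms telescope to $\pi^f-\pi$. The sum of $p_eh_e$ over a level is $\pi-\pi=0$.

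(ii) If $|c_e|\le p_e/(2J)$ for all $e$, then $\pi+\sum_ec_eh_e$ is a probability distribution. Each $h_e$ has mass zero, and on each level $\sum_ep_e|h_e|\le2\pi$ pointwise.

(iii) $\|h_e\|\le8\delta_j$. The measure $\kappa_j^b$ is supported within $2\delta_j$ of $b$, the measure $\kappa_{j-1}^a$ is supported within $3\delta_j$ of $a$, and $\rho(a,b)\le3\delta_j$.

**Step 2: reflected walks.** Put $r_e=p_e/(8J)$, and let $[\cdot]_e$ denote clipping to $[-r_e,r_e]$. For i.i.d. $f_t\sim P$, define

$$\xi_e(f)=[\Delta_e(f)]_e-\mathbb E[\Delta_e]_e,\qquad z_{0,e}=0,\qquad z_{t,e}=[z_{t-1,e}+\xi_e(f_t)]_e,$$

$$\mu_t=\pi+\sum_e(z_{t-1,e}-\mathbb Ez_{t-1,e})h_e,\qquad\nu_t=\mu_t+\sum_e\xi_e(f_t)h_e.$$

In both measures the total coefficient of $h_e$ is at most $4r_e$ in absolute value. By (ii), they are probability distributions. Moreover, $\mu_t$ depends only on $f_{<t}$, and $\mathbb E[\nu_t\mid f_{<t}]=\mu_t$.

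**Step 3: the coupling.** Regard $\mu_t$ and $\nu_t$ as fixed functions of the loss history. Draw $w_1\sim\mu_1$, and in each round do the following.

1. Given the history and $w_t$, draw $f_t=f$ with probability $P(f)\,\nu_t(w_t)/\mu_t(w_t)$, where $\nu_t$ is evaluated at $f_t=f$. These probabilities sum to one.
2. Draw $w_{t+1}$ from $w_t$ using an optimal coupling of $\nu_t$ and $\mu_{t+1}$.

By induction, $w_t$ has law $\mu_t$ given $f_{<t}$. So the pair $(f_t,w_t)$ has conditional law $P(f)\nu_t(w)$. It follows that the $f_t$ are indeed i.i.d. from $P$, and that $w_t$ has law $\nu_t$ given $f_{\le t}$.

Since $\mathbb E\mu_t=\pi$, the law of $w_t$ given only $f_t=f$ is

$$\tilde\pi^f=\pi+\sum_e\xi_e(f)h_e.$$

Draw $w_t'$ from $w_t$ using an optimal coupling of $\tilde\pi^{f_t}$ and $\pi^{f_t}$. Then draw $u_t$ from the law of $U$ given $(W,f)=(w_t',f_t)$. Now $(f_t,u_t)$ has exactly the law of $(f,U)$, and $\rho(w_t',u_t)\le\delta_J\le D/n$.

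**Step 4: the movement.** Let $\psi_e=\mathbb E\min\{\Delta_e^2/r_e,|\Delta_e|\}$. Both $[\Delta_e]_e^2/r_e$ and $|\Delta_e-[\Delta_e]_e|$ are bounded pointwise by this minimum. Since $\mathbb E\Delta_e=0$, we get

$$\mathbb E\xi_e^2\le r_e\psi_e,\qquad\mathbb E|\Delta_e-\xi_e|\le2\psi_e.\tag{5}$$

Let $o_{t,e}=z_{t-1,e}+\xi_e(f_t)-z_{t,e}$ be the overshoot. It is nonzero only when $z_{t,e}=r_e\operatorname{sign}(o_{t,e})$. Hence

$$(z_{t-1,e}+\xi_e(f_t))^2\ge z_{t,e}^2+2r_e|o_{t,e}|.$$

Take expectations and sum over $t$. The cross terms vanish, and (5) gives $\sum_t\mathbb E|o_{t,e}|\le n\psi_e/2$.

We have $\nu_t-\mu_{t+1}=\sum_e(o_{t,e}-\mathbb Eo_{t,e})h_e$. By (i), we also have $\pi^f-\tilde\pi^f=\sum_e(\Delta_e-\xi_e)h_e$. Put $\Psi=\sum_e8\delta_{j(e)}\psi_e$. Then (P2) and (iii) give

$$\sum_t\mathbb E\rho(w_t,w_{t+1})\le n\Psi,\qquad\mathbb E\rho(w_t,w_t')\le2\Psi.$$

By the triangle inequality, $\mathbb E\,\mathrm{TV}(u)\le5n\Psi+2D$.

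Finally, let $\phi(x)=(1+x)\ln(1+x)-x$. By (P4),

$$\sum_{e:\,j(e)=j}\psi_e\le24J\sum_{e:\,j(e)=j}p_e\,\mathbb E\phi(\Delta_e/p_e)=24J\,I(V_{j-1},V_j;f).$$

Thus $\Psi\le192J\cdot\mathrm{cost}$, which proves the lemma. ∎

### Proof of Lemma 7

Put $R=R_n^{\rm iid}(C)$ and $k=\lfloor C/(3D)\rfloor\ge\max\{1,C/(6D)\}$. The *score* of a time interval is the supremum of $\sum(f_t(x_P)-f_t(x_t))$ over paths $(x_t)$ on that interval with variation at most $D$.

Let $M\ge0$ be the largest total score of at most $k$ disjoint intervals. Joining their paths through $x_P$ uses variation at most $3Dk\le C$. So $\mathbb EM\le R$.

Fix $\theta>2R/k$, and call an interval *rich* if its score exceeds $\theta$. Let $T_0=0$. Let $T_i$ be the first $t\le n$ such that $(T_{i-1},t]$ contains $k$ disjoint rich intervals, or $\infty$ if there is none. Markov's inequality gives $\Pr(T_1\le n)\le1/2$. The $T_i$ are stopping times and the losses are i.i.d., so $\Pr(T_i\le n)\le2^{-i}$.

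Cut $u$ greedily into at most $1+\mathrm{TV}(u)/D$ pieces, each of variation at most $D$. A piece whose interval is not rich contributes at most $\theta$.

Now consider the rich pieces that start in $(T_{i-1},T_i]$. At most $k-1$ of them end before $T_i$, and at most one contains $T_i$. Their total score is thus at most the value of $M$ computed on the rounds after $T_{i-1}$. Given the losses up to $T_{i-1}$, this value has mean at most $R$. So all rich pieces together contribute at most $R\sum_{i\ge1}2^{-(i-1)}=2R$ in expectation.

Letting $\theta\downarrow2R/k$, the expected total is at most

$$2R+\frac{2R}{k}\Big(1+\frac{\mathbb E\,\mathrm{TV}(u)}D\Big)\le\Big(4+\frac{12\,\mathbb E\,\mathrm{TV}(u)}C\Big)R.\qquad∎$$

### Proof of Theorem 1

**(a)** For $0\le i\le J$, put $v_i=2^i\Lambda JD/n$ and $\lambda_i=\Phi(v_i)/v_i$. Run the learner of Lemma 5 with each price $\lambda_i$, and let $p_t^i$ be its output.

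A master keeps weights $q_t$ on the indices, initially uniform. It chooses $p$ and positive kernels $k(\cdot\mid f)$ to minimize, within $1/n$,

$$\max_{f\in\mathcal F_0,\ i}\Big[f(p)-f(p_t^i)-\lambda_0D\ln\frac{k(i\mid f)}{q_t(i)}\Big].$$

It plays $p$ and sets $q_{t+1}=k(\cdot\mid\hat f_t)$.

Given a law of $(f,i)$, draw $U\sim p_t^i$ and take $V_j=U$ for $j\ge1$. This chain has cost at most $D\,I(i;f)$. The argument for (3) therefore bounds the master's objective by $\Gamma(\lambda_0)+2/n$. The logarithms telescope. By Lemma 4, the master's discretized regret to each copy is at most

$$n\Phi(v_0)+\lambda_0D\ln(J+1)+2\le2n\Phi(v_0)+2.$$

Given $u$, put $v=\Lambda J(D+\mathrm{TV}(u))/n$. Since $D\le D+\mathrm{TV}(u)\le nD$, some $i$ has $v\le v_i\le2v$. By (4) and Lemma 4, copy $i$ has discretized regret at most $7n\Phi(v_i)+2\le14n\Phi(v)+2$. Adding the master's regret, with $v_0\le v$, and the discretization error gives $16n\Phi(v)+7$.

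**(b)** The upper bound follows from (a) and Lemma 4. For the lower bound, take any chain with cost at most $C/n$. Lemma 6 gives i.i.d. losses and a path with

$$\mathbb E\sum_t\big(f_t(x_P)-f_t(u_t)\big)=n\cdot\mathrm{gain},\qquad\mathbb E\,\mathrm{TV}(u)\le961JC.$$

Lemma 7 yields $n\cdot\mathrm{gain}\le cJR_n^{\rm iid}(C)$. Take the supremum over chains. ∎

## Appendix C. Proofs for Section 4

### Proof of Theorem 9

By monotonicity we may assume $C\ge1/(Ln)$, since at this value the term $LC\sqrt m$ is at most $1$. Use the metric $\min\{\rho,2C\}$ with $D=2C$. This does not increase TV, and A1 and A2 hold. With $v=C/n$, Theorem 1(a) and Lemma 4 give

$$R_n(C)\le48\Lambda Jn\Phi(v)+7.$$

Fix $m\le n$ and put $\sigma=s(m)(1+\ln m)\ge1$. It suffices to prove

$$\Phi(v)\le\frac{36\sigma}{m}+6Lv\sqrt m.\tag{6}$$

**An exponential moment.** Fix $P$ and $u$. Let $S_t$ be the random walk with steps $Z=f(x_P)-f(u)$. By (P3), $\mathbb E\max_{t\le m}S_t\le\sigma$. So the walk exceeds $2\sigma$ within $m$ steps with probability at most $1/2$. It overshoots by at most $1\le\sigma$. Restarting at each passage gives $\Pr(S_m>3\sigma k)\le2^{-k}$ for integers $k\ge0$.

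With $\eta=1/(9\sigma)$, it follows that

$$(\mathbb Ee^{\eta Z})^m=\mathbb Ee^{\eta S_m}\le\sum_{k\ge0}2^{-k}e^{(k+1)/3}\le e^2.$$

By (P1), every finitely valued random decision $X$ satisfies

$$\mathbb E[f(x_P)-f(X)]\le9\sigma\big(I(X;f)+2/m\big).\tag{7}$$

**The coarse scale.** Take a chain with cost at most $v$. Write $I_j=I(V_{j-1},V_j;f)$ and $F(x)=\mathbb Ef(x)$. Since $\delta_1=C\ge mv$, some $i\ge1$ has $mv/2<\delta_i\le mv$.

Let $X$ be a point of least risk $F$ among the values that $U$ can take given $V_i$, chosen as a function of $V_i$. Then $F(X)\le F(U)$, and $X$ is within $\delta_i$ of $V_i$. Also $I(X;f)\le I_i\le v/\delta_i\le2/m$. So the left side of (7) is at most $36\sigma/m$.

**The fine scales.** Put $g=f-F$. Then

$$\mathbb E[f(X)-f(U)]\le\mathbb E[g(X)-g(V_i)]+\sum_{j>i}\mathbb E[g(V_{j-1})-g(V_j)].$$

The pairs on the right are at distances at most $\delta_i$ and $3\delta_j$, respectively. These are below $2C$, so the truncation of the metric is inactive and the Lipschitz bound applies. By (P1) and Cauchy–Schwarz, the right side is at most

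$$3\sqrt2\,L\sum_{j\ge i}\delta_j\sqrt{I_j}\le3\sqrt2\,L\sqrt{2\delta_iv}\le6Lv\sqrt m.$$

Adding the two parts proves (6). ∎

### Proof of Corollary 10

If $C>n$, the trivial bound $n$ suffices. Otherwise apply Theorem 9 with $m=\min\{n,\lceil(n/C)^{2/(3-2\gamma)}\rceil\}$.

For tightness, choose $p\ge2$ with $\gamma=(p-2)/(2p-2)$. Take the losses $yx+|x|^p$ on $[-1,1]$, with $y=\pm1$, rescaled into $[0,1]$. Constants below depend on $p$.

If $|u-x_P|=h$, uniform convexity gives $-\mathbb EZ=\Omega(h^p)$, and $\operatorname{Var}Z=O(h^2)$. Hence

$$\mathbb E(S_t)_+=O\big(\min\{h\sqrt t,\ h^{2-p}\}\big)=O(t^\gamma).$$

For small $h$, let $U=\pm h$ be uniform and let $\mathbb E[y\mid U]=-2h^{p-1}\operatorname{sign}U$. Before rescaling, the gain is $h^p$. The information is at most $4h^{2p-2}$, so (1) bounds the cost by $8h^{2p-1}$. Thus $\Phi(v)=\Omega(v^{p/(2p-1)})$ for $v\le1$. Since $p/(2p-1)=(2-2\gamma)/(3-2\gamma)$, Theorem 1(b) completes the proof. ∎

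## Appendix D. Proofs for Section 5

### Proof of Theorem 11

Constants may depend on $\beta$. A grid of spacing $\Theta(n^{-1/\beta})$ satisfies A2. Put $v=C/n$. When $y\sim\mathrm{Bernoulli}(p)$, we have $x_P=p$ and

$$f_y(p)-f_y(u)=\int_p^ua^{\beta-1}(y-a)\,da.$$

**Lower bound.** Let $U=p\pm h$ be uniform and $y\sim\mathrm{Bernoulli}(U)$, where $2h\le p\le1/2$. The gain is $\Omega(p^{\beta-1}h^2)$. The information is at most $2h^2/p$, so (1) bounds the cost by $4h^3/p$.

The choice $p=1/2$, $h=v^{1/3}/4$ gives $\Phi(v)=\Omega(v^{2/3})$. The choice $p=2h=\sqrt v/2$ gives $\Phi(v)=\Omega(v^{(1+\beta)/2})$. Apply Theorem 1(b).

**Upper bound.** By Theorem 1 it suffices to treat i.i.d. labels with an arbitrary mean $p$. Bernstein's inequality and a union bound give an $\ell=O(\log n)$, with $\ell\ge1$, for which the following holds with probability at least $1-1/n$:

$$\Big|\sum_{t\in A}(y_t-p)\Big|\le\ell\big(\sqrt{p|A|}+1\big)\quad\text{for every time interval }A.$$

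The failure event contributes $O(1)$ to the expected regret, so we work on this event.

Fix a path with $\mathrm{TV}(u)\le C$. Let $E_a$ be the set of rounds in which $a$ lies strictly between $p$ and $u_t$. It is a union of $K(a)$ maximal intervals, where $\int_0^1K(a)\,da\le1+C\le2C$. The regret equals $\int_0^1a^{\beta-1}Q(a)\,da$, with

$$Q(a)=\operatorname{sign}(a-p)\sum_{t\in E_a}(y_t-a).$$

Each signed summand equals $\pm(y_t-p)-|a-p|$. Dropping the drift, or maximizing over the length of each interval, gives respectively

$$Q(a)\le\ell\big(\sqrt{pnK(a)}+K(a)\big),\tag{8}$$

$$Q(a)\le\ell^2K(a)\Big(1+\frac p{|a-p|}\Big).\tag{9}$$

Also $Q(a)\le3\ell(an+1)$, because $Q(a)\le an$ for $a<p$ and $Q(a)\le\sum_ty_t$ for $a>p$. Split the integral into three regions.

1. On $a\le\sqrt v$, the last bound gives $\tilde O(nv^{(1+\beta)/2})$.
2. On $a>\sqrt v$ with $|a-p|\ge p/2$, inequality (9) gives $\tilde O(Cv^{(\beta-1)/2})$, which is the same quantity.
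3. The remaining region is empty unless $p>\frac23\sqrt v$, and on it $a^{\beta-1}\le2p^{\beta-1}$. Use (8) and Cauchy–Schwarz where $|a-p|\le(pv)^{1/3}$, and use (9) elsewhere. The total is $\tilde O(p^{\beta-1}C+np^{\beta-1/3}v^{2/3})$.

For $\frac23\sqrt v<p\le1$, the last expression is $\tilde O(nv^{2/3}+nv^{(1+\beta)/2})$. ∎

### Proof of Proposition 12

Let $\varepsilon=n^{-1/3}$ and $D=n^{2/3}$. The decisions are the pairs $(i,k)\in\{0,1,*\}^2$ other than $(*,*)$. Define the distances as follows.

- For $k\in\{0,1\}$, the points $(0,k)$ and $(1,k)$ are at distance $\varepsilon$.
- Other pairs of distinct unstarred points are at distance $1$.
- A starred point is at distance $D$ from every other point.

The four losses are $\varepsilon\,\mathbb 1\{i=b\}$ and $\mathbb 1\{k=b\}$, for $b\in\{0,1\}$.

**Dynamic regret.** Draw $b$ uniformly, and use the second type of loss with probability $p=\varepsilon/(1+\varepsilon)$. Every decision has risk at least $p/2$. An unstarred comparator that sets the relevant coordinate to $1-b$ in each round has zero loss. Its expected variation is at most $2\varepsilon n\le C$. Lemma 7 gives $R_n(C)=\Omega(\varepsilon n)=\Omega(n^{2/3})$.

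**Block bounds.** Put $\delta=Cm/n=3\varepsilon m$. Singleton comparator sets cause no regret. For larger sets there are three cases.

- If $\delta<1$, the set is $\{(0,k),(1,k)\}$. Playing $(*,k)$ gives regret at most zero.
- If $1\le\delta<D$, the set is unstarred. Playing $(i,*)$ with exponential weights on $i$ gives regret $O(\varepsilon\sqrt m)$. Since $m\ge1/(3\varepsilon)$, the block bound is $O(n\varepsilon^{3/2})=O(\sqrt n)$.
- If $\delta\ge D$, then $m\ge n/3$. Exponential weights on all eight decisions gives the block bound $O(\sqrt n)$. ∎
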